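# Uniformly Near-Optimal Model Selection in Segmented Line Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Which Schwarz type criterion best selects the number of change-points depends on the unknown effect sizes. In this paper we construct one selection rule that is nearly best for all effect sizes and spacings at once. We assume $n$ equally spaced design points, independent normal errors with unknown variance, and a bounded number of change-points. The segments may be lines, with or without the continuity constraint, or polynomials of any fixed degree and smoothness. For a prescribed polynomially small $\alpha$ and large $n$, the rule over-fits with probability at most $\alpha$. At every regression function, its under-fitting probability is at most a power of $\log n$ times the least that any rule with the same $\alpha$ can guarantee near that function, plus a remainder of arbitrarily small polynomial order. The nearby functions differ only by slight shifts of short isolated features, and there are no others when the change-points are well separated. We give a variational formula for the error exponent and show that the loss of a factor $\log n$ is unavoidable. We also give functions on which the usual Schwarz criteria fail with probability tending to one, while the new rule succeeds with no larger worst-case probability of over-fitting.

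**Keywords:** Bayes Information Criterion; Error exponent; Joinpoint regression; Model selection; Multiscale test; Segmented line regression

## 1 Introduction

A procedure for choosing the number of change-points in a regression can choose too many or too few, and a penalty sets the balance between these errors. A familiar family of procedures, derived from Schwarz (1978), minimizes

$$BIC_d(k)=\log(RSS_k/n)+dk\,\frac{\log n}{n},\qquad 0\le k\le K, \tag{1}$$

where $RSS_k$ is the least residual sum of squares attainable with $k$ change-points.

Yao (1988) proved consistency with $d=2$ for changes in a normal mean, and Zhang and Siegmund (2007) derived a penalty that also involves the segment lengths. For segmented regression, Liu et al. (1997) obtained consistency with a penalty of larger order. Kim and Kim (2016) showed that $d\ge4$ suffices for discontinuous line segments with normal errors. For continuous segments, the joinpoint model of Kim et al. (2000), Zheng et al. (2022) showed that $(2+\epsilon)\log n$ per change-point suffices when the variance is known.

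Consistency at a fixed regression function does not say which procedure to prefer. In the simulations of Kim and Kim (2016), light penalties did better for small effects and heavy penalties for large ones. They asked for a procedure that selects well across sample sizes and effect sizes, and noted that no one type of criterion might be uniformly optimal.

Work on small effects has mostly concerned detection thresholds. For a single bump, the sharp threshold is known from Dümbgen and Spokoiny (2001), Arias-Castro et al. (2005), and Chan and Walther (2013). Frick et al. (2014) selected the simplest step function that passes a multiscale test, following an approach of Davies and Kovac (2001). They controlled over-fitting and bounded under-fitting in terms of the smallest jump and the shortest segment. Li et al. (2016) calibrated the test within each segment, Runge et al. (2026) allowed general tests of a segment, and Fryzlewicz (2024) used multiscale tests for changes in linear models. Verzelen et al. (2023) found the optimal detection conditions for multiple mean changes up to numerical constants. At the signal strengths in question, however, a constant factor changes the error probabilities by a power of $n$. To our knowledge, the best trade-off between the two probabilities has not been determined for general configurations, even for mean changes.

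This paper studies that trade-off for an equally spaced design, normal errors and fixed $K$. We bound the over-fitting probability by a polynomially small $\alpha$ and compare under-fitting probabilities. This formulation was used for the order of a Markov chain by Merhav et al. (1989), building on the universal test of Hoeffding (1965); see also Chambaz (2006). The new difficulty is the cost of searching over locations. It is of the same order as $\log(1/\alpha)$, and it depends on how all the true and fitted change-points lie relative to one another. We identify this cost and show that one rule built on it comes within a power of $\log n$ of the locally best under-fitting probability, at every regression function and down to any fixed polynomial order. No minimum spacing or effect size is assumed.

Section 2 defines the rule and bounds its two error probabilities. Section 3 gives the lower bound for all rules and the main result, Theorem 4. Section 4 shows that a logarithmic loss is unavoidable and compares the rule with (1). Section 5 discusses limitations.

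## 2 Selection Method and Error Probabilities

Fix integers $p\ge0$ and $1\le\mu\le p+1$. For a finite set $\tau$ of real numbers in $[1,n)$, let $V_\tau$ consist of the functions

$$q(x)+\sum_{t\in\tau}\ \sum_{l=p+1-\mu}^{p}c_{t,l}\,(x-t)^l\,1_{\{x>t\}}, \tag{2}$$

where $q$ is a polynomial. All polynomials in this paper have degree at most $p$. Segmented line regression is the case $p=1$, with $\mu=2$ for the unconstrained model and $\mu=1$ for the continuous one. Mean changes correspond to $p=0$.

Let $\Theta_j=\bigcup_{|\tau|\le j}V_\tau$ and $m=\lfloor(p+1)/\mu\rfloor$. It takes $m+1$ change-points to leave a polynomial and return to it. Shen et al. (2022) showed the importance of this number for estimation.

**Assumption 1.** We observe $y_i=f(i)+\sigma\epsilon_i$ for $i=1,\dots,n$, where the $\epsilon_i$ are independent $N(0,1)$ and $\sigma>0$ is unknown. Also $f\in V_{\tau^0}$ with $|\tau^0|\le K$, where $K\ge1$ is fixed and known.

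Assumption 1 holds throughout. We call $f$, together with $\tau^0$, a *signal*. The set $\tau^0$ need not be minimal, and the signal and $\sigma$ may depend on $n$ in any way. A rule $\tilde\kappa$ has *level* $\alpha$ if $P_g(\tilde\kappa>j)\le\alpha$ for all $j\le K$, $g\in\Theta_j$ and $\sigma$. Under-fitting cannot be controlled uniformly as well, since changes can be arbitrarily small (see Donoho (1988)).

Fix any $A\ge1$ and put

$$L=\log n,\qquad M=2K+1,\qquad C_0=M(p+7).$$

The letters $c$ and $C$ denote positive constants, which may change between occurrences. They depend only on $p$, $K$, $A$ and any other fixed numbers in the statement at hand. All results hold for $n\ge n_0$, where $n_0$ has the same dependence.

Norms and inner products refer to values at $1,\dots,n$. An *interval* $I=(a,b]$ has integer endpoints in $[0,n]$ and length $|I|=b-a$. Distances between intervals are those between the closed real intervals. We write $\|v\|_I=\|v1_I\|$, and $\Pi_I$ is the projection on the vectors that are polynomial on $I$ and zero elsewhere.

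A *family* $\mathcal I$ is a set of at most $M$ disjoint intervals. List them as $I_1,I_2,\dots$ by increasing length, breaking ties from left to right. With $\bar\tau=\{0,n\}\cup\{\lfloor t\rfloor:t\in\tau\}$, define

$$H_\tau(\mathcal I)=\sum_l\log\Big(1+\frac{D_l}{|I_l|}\Big),\qquad D_l=\operatorname{dist}\big(I_l,\ \bar\tau\cup I_1\cup\dots\cup I_{l-1}\big). \tag{3}$$

Thus each interval is charged for its distance from the nearest landmark, in units of its own length, and then becomes a landmark itself. An isolated observation costs about $\log n$. Two adjacent observations share that cost, and one that adjoins a fitted change-point costs nothing. Always $0\le H_\tau\le ML$.

Let $r_\tau$ be the least squares residual vector for $V_\tau$, let $RSS_k=\inf_{|\tau|\le k}\|r_\tau\|^2$, and let $\hat\sigma^2=RSS_K/n$. Given $\lambda\ge0$, call $\tau$ *adequate* if

$$\sum_{I\in\mathcal I}\|\Pi_Ir_\tau\|^2\le2\hat\sigma^2\{\lambda+H_\tau(\mathcal I)\}\quad\text{for every family }\mathcal I. \tag{4}$$

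The selected number $\hat\kappa_\lambda$ is the least size of an adequate $\tau$ with $|\tau|\le K$, or $K$ if there is none.

We next define the exponent that governs under-fitting. For $g\in V_\tau$, the points of $\bar\tau\cup\overline{\tau^0}$ cut $(0,n]$ into at most $M$ *cells* $J_1,\dots,J_r$, on each of which $f-g$ is a polynomial. Put $z_i=\|f-g\|_{J_i}/\sigma$. Writing $H_\tau(S)$ for $H_\tau(\{J_i:i\in S\})$, let

$$\mathcal W_\lambda=\Big\{w\in[0,\infty)^r:\ \tfrac12\sum_{i\in S}w_i^2\le\lambda+H_\tau(S)\ \text{ for all }S\subset\{1,\dots,r\}\Big\}.$$

For $0\le j<K$, define

$$E_j(f,\lambda)=\inf_{|\tau|\le j}\ \inf_{g\in V_\tau}\ \inf_{w\in\mathcal W_\lambda}\ \tfrac12|z-w|^2, \tag{5}$$

where $|\cdot|$ is the Euclidean norm. If $\lambda\le AL$, then $|w|\le C\sqrt L$ on $\mathcal W_\lambda$.

The two error bounds rest on three lemmas, which are proved in the Appendix.

**Lemma 1.** (a) There is an event $\Omega$ with $P(\Omega^c)\le n^{-A-1}$ on which $\max_I\|\Pi_I\epsilon\|^2\le CL$ and $|\hat\sigma^2/\sigma^2-1|\le n^{-1/3}$.

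(b) For fixed $\tau$ with $|\tau|\le K$ and for $0\le t\le(A+1)L$,

$$P\Big(\tfrac12\sum_{I\in\mathcal I}\|\Pi_I\epsilon\|^2>t+H_\tau(\mathcal I)\text{ for some family }\mathcal I\Big)\le L^{C_0-1}e^{-t}.$$

For the next two lemmas, consider a partition of $(0,n]$ into at most $M$ cells, and a set $Z$ of cell endpoints containing $0$ and $n$. Put $B=L^{2A+6}$. Let $G=(s,t]$ be a union of consecutive cells with $[s,t]\cap Z=\emptyset$. Its *neighbors* are the two cells adjoining it, and $R_G$ is the length of the shorter neighbor. We call $G$ a *cluster* if $R_G\ge B|G|$.

**Lemma 2.** (a) If one cluster meets another cluster or a neighbor of it, then one of the two clusters contains the other.

(b) If a cell $J$ satisfies $(1+B)^M|J|<D\le\operatorname{dist}(J,Z)$, then some cluster $G\supset J$ has $|G|<D$ and $R_G\ge D/\{2(1+B)^M\}$.

Call a cell *exposed* if it lies in no cluster. By (b), an exposed cell has $\operatorname{dist}(J,Z)\le(1+B)^M|J|$. Hence, when $Z=\bar\xi$ for a set $\xi$ of change-points,

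$$H_\xi(\text{exposed cells})\le C\log L. \tag{6}$$

Suppose that a function $h$ follows polynomials $q_-$ and $q_+$ on the left and right neighbors of a cluster $G=(s,t]$. For a nonempty finite set $\xi\subset U=(s-R_G,t+R_G)$, a *bridge on* $\xi$ is a member of $V_\xi$ that equals $q_-$ up to $\min\xi$ and $q_+$ after $\max\xi$.

**Lemma 3.** There is a constant $C$ with the following property, where *flat* means bounded in absolute value by $C\|h\|R_G^{-1/2}$ on $U$. The polynomials $q_\pm$ are flat. If $|\xi|\le m$, every bridge on $\xi$ is flat. If $|\xi|>m$, a flat bridge on $\xi$ exists.

**Theorem 1.** Under Assumption 1, for $0\le\lambda\le AL$, the rule $\hat\kappa_\lambda$ has level $L^{C_0}e^{-\lambda}$.

*Proof.* We may assume $\lambda\ge1$ and $\sigma=1$. Let the true mean lie in $V_\tau$ with $|\tau|\le j$. The set

$$\mathcal C=\Big\{v:\ \tfrac12\sum_{I\in\mathcal I}\|\Pi_Iv\|^2\le\lambda-1+H_\tau(\mathcal I)\text{ for all }\mathcal I\Big\}$$

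is convex and symmetric. On $\Omega$, the condition $r_\tau\in\mathcal C$ implies (4), and so $\hat\kappa_\lambda\le j$. Now $r_\tau$ is an orthogonal projection of $\epsilon$, so the inequality of Anderson (1955) gives $P(r_\tau\in\mathcal C)\ge P(\epsilon\in\mathcal C)$. By Lemma 1,

$$P(\hat\kappa_\lambda>j)\le L^{C_0-1}e^{1-\lambda}+n^{-A-1}\le L^{C_0}e^{-\lambda}.\qquad\square$$

**Theorem 2.** Under Assumption 1, for every signal, $0\le j<K$ and $0\le\lambda\le AL$,

$$P_f(\hat\kappa_\lambda\le j)\le L^Ce^{-E_j(f,\lambda)}+n^{-A}.$$

*Proof.* Let $\sigma=1$. Suppose that $\Omega$ occurs and that some $\tau$ with $|\tau|\le j$ is adequate. Let $g\in V_\tau$ be a least squares fit and put $h=f-g$, so that $r_\tau=h+\epsilon$. By (4), the vector with entries $w_i=\|\Pi_{J_i}r_\tau\|/\hat\sigma$ belongs to $\mathcal W_\lambda$. Since $\Pi_{J_i}h=h1_{J_i}$,

$$|z_i-w_i|\le\|\Pi_{J_i}\epsilon\|+Cn^{-1/3}\sqrt L. \tag{7}$$

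In particular, $\|h\|\le C\sqrt L$.

The fit may use some change-points to follow large errors far from $\tau^0$. We remove this part of the fit. Form clusters with $Z=\overline{\tau^0}$. The maximal clusters are disjoint by Lemma 2(a). For a maximal cluster $G=(s,t]$, no point of $\tau^0$ lies in $[s,t+1)$, so near $G$ the function $h$ agrees with a bridge on $\xi=\tau\cap[s,t+1)$. By Lemma 3, there is a flat bridge on $\xi$. The difference of these two bridges lies in $V_\tau$ and vanishes at all design points outside $G$.

Adding these differences to $g$ gives $g'\in V_\tau$ such that $f-g'=h$ on the exposed cells and $\|f-g'\|_G\le C\sqrt{L/B}$ on each maximal cluster. The set $\tau$ is unchanged, and so are the cells and $\mathcal W_\lambda$. Set $w_i$ to zero on the cells that are not exposed, which keeps $w$ in $\mathcal W_\lambda$. Using $g'$ and this vector in (5), we obtain from (7) that

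$$E_j(f,\lambda)\le\tfrac12\sum_{J_i\text{ exposed}}\|\Pi_{J_i}\epsilon\|^2+1.$$

By (6), the exposed cells form a family with $H_{\tau^0}\le C\log L$. Thus the event in Lemma 1(b) occurs for the fixed set $\tau^0$ and

$$t=\min\{E_j(f,\lambda),(A+1)L\}-C\log L.$$

If $t<0$, the theorem is trivial. Otherwise it follows from Lemma 1. $\square$

**Remark 1.** Let $\Delta_j=\inf_{g\in\Theta_j}\|f-g\|/\sigma$, and suppose that every true segment contains at least $\eta n$ observations. Each cell either touches $\bar\tau$ or is a whole true segment, so $H_\tau(S)\le M\log(1/\eta)$. Therefore

$$\tfrac12\Big(\Delta_j-\sqrt{2\lambda+2M\log(1/\eta)}\Big)_+^2\le E_j(f,\lambda)\le\tfrac12\big(\Delta_j-\sqrt{2\lambda}\big)_+^2.$$

Well-separated change-points thus carry no search cost of order $\log n$.

## 3 Lower Bound and Uniform Optimality

A rule that is told where to look for a short feature avoids the search cost at that one place. As in other local minimax comparisons, we exclude this by asking a competing rule to work also when such a feature is moved slightly. Write $T_uv(x)=v(x-u)$.

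**Definition.** A signal $f'$ is a *$\delta$-slide* of $f$ if there are integers $s<t$ and $u\ge0$, and a number $R\ge(t-s+u)/\delta$, such that:

1. The window $[s-R,t+R]$ lies in $[0,n]$. It contains more than $m$ change-points of $f$, and all of them lie in $[s,t)$.
2. The change-points of $f'$ are obtained by adding $u$ to these and keeping the others, and $f'=f$ outside $[s,t+u]$.
3. We have $\|f'-(f-b+T_ub)\|\le\delta\sigma$, where $b=(f-q)1_{(s,t]}$ and $q$ is the polynomial that $f$ follows on $[s-R,s]$.

Let $\mathcal N(f)$ consist of $f$ and the signals reached from it by finitely many slides whose parameters $\delta$ sum to at most $L^{-A}$.

A slide moves a short departure from the trend, essentially unchanged, by a vanishing fraction of its distance from the other change-points. If $f$ has at most $m$ change-points, or if they are at least $nL^{-A}$ apart, then $\mathcal N(f)=\{f\}$.

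The next lemma, proved in the Appendix, shows that random slides generate the whole cost (3).

**Lemma 4.** Let $\sigma=1$, $|\tau|\le K$, $g\in V_\tau$ and $\|f-g\|\le L$. There are a set $\Lambda$ of cell indices and a random variable $u$ with finitely many values, indexing signals $f_u\in\mathcal N(f)$ and unit vectors $e_{u,i}$ for $i\in\Lambda$, such that:

(a) $\|f_u-g-\sum_{i\in\Lambda}z_ie_{u,i}\|\le1/L$.

(b) $|\langle e_{u,i},e_{u,l}\rangle|\le L^{-2}$ for $i\ne l$.

(c) If $u'$ is an independent copy of $u$ and $S(u,u')=\{i\in\Lambda:\max_l|\langle e_{u',i},e_{u,l}\rangle|>L^{-2}\}$, then

$$P\{S(u,u')=S\}\le L^Ce^{-H_\tau(S)}\quad\text{for all }S\subset\Lambda.$$

**Theorem 3.** Under Assumption 1, there is a constant $C_1$ with the following property. Let $0\le j<K$, $0\le\lambda\le AL$ and $E_j(f,\lambda)\le AL$. Let $\tilde\kappa$ be any rule, possibly randomized and depending on $f$ and $\sigma$, such that $P_g(\tilde\kappa>j)\le L^{-C_1}e^{-\lambda}$ for all $g\in\Theta_j$ at this $\sigma$. Then

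$$\sup_{f'\in\mathcal N(f)}P_{f'}(\tilde\kappa\le j)\ge L^{-C}e^{-E_j(f,\lambda)}.$$

*Proof.* Let $\sigma=1$. Choose $\tau$, $g$ and $w$ in (5) with $\frac12|z-w|^2\le E_j(f,\lambda)+1$. Then $|w|$ and $|z|$ are at most $C\sqrt L$, so Lemma 4 applies. From now on restrict $z$ and $w$ to $\Lambda$, which does not increase $|z-w|$. Define

$$\mathcal B_u=\{y:\ |\langle y-g,e_{u,i}\rangle-w_i|\le L^{-1/2}\text{ for all }i\in\Lambda\},\qquad N(y)=\mathbb E_u1_{\mathcal B_u}(y).$$

Consider at most $2M$ unit vectors whose pairwise inner products are at most $L^{-2}$ in absolute value. Their inner products with $\epsilon$ have a joint density that is within constant factors of the standard normal density on a ball of radius $C\sqrt L$. By Lemma 4(b), it follows that

$$\mathbb E_gN\ge L^{-C}e^{-|w|^2/2}. \tag{8}$$

To bound $P_g(\mathcal B_u\cap\mathcal B_{u'})$, discard the conditions of $\mathcal B_{u'}$ with indices in $S=S(u,u')$. The remaining vectors are nearly orthogonal in the same sense, so

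$$P_g(\mathcal B_u\cap\mathcal B_{u'})\le C\exp\Big(-|w|^2+\tfrac12\sum_{i\in S}w_i^2\Big)\le Ce^{-|w|^2+\lambda+H_\tau(S)}.$$

Average over $u$ and $u'$. Lemma 4(c) cancels the factor $e^{H_\tau(S)}$, and (8) gives

$$\mathbb E_gN^2\le L^Ce^{\lambda-|w|^2}\le L^Ce^\lambda(\mathbb E_gN)^2.$$

If $C_1$ is large enough, the Cauchy–Schwarz inequality now yields

$$\mathbb E_g[N1_{\{\tilde\kappa>j\}}]\le\tfrac12\mathbb E_gN. \tag{9}$$

Put $g_u=g+\sum_{i\in\Lambda}z_ie_{u,i}$. On $\mathcal B_u$, the likelihood ratio of $P_{g_u}$ to $P_g$ is at least $c\exp(\langle z,w\rangle-|z|^2/2)$. By (8) and (9),

$$\mathbb E_uP_{g_u}(\tilde\kappa\le j)\ge c\,e^{\langle z,w\rangle-|z|^2/2}\,\mathbb E_g[N1_{\{\tilde\kappa\le j\}}]\ge L^{-C}e^{-|z-w|^2/2}.$$

Finally, $\|f_u-g_u\|\le1/L$. So the likelihood ratio of $P_{f_u}$ to $P_{g_u}$ exceeds $e^{-2}$ outside an event of $P_{g_u}$-probability at most $e^{-L^2/2}$. Hence

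$$\mathbb E_uP_{f_u}(\tilde\kappa\le j)\ge e^{-2}\big(L^{-C}e^{-E_j(f,\lambda)-1}-e^{-L^2/2}\big).$$

The last term is negligible because $E_j(f,\lambda)\le AL$. $\square$

We can now state the main result. Define the locally best under-fitting probability by

$$\beta_j(f,\alpha)=\inf_{\tilde\kappa}\ \sup_{f'\in\mathcal N(f)}P_{f'}(\tilde\kappa\le j).$$

The infimum is over all rules with $\sup_{g\in\Theta_j}P_g(\tilde\kappa>j)\le\alpha$ at the true $\sigma$. These rules may be designed for the particular $f$, $\sigma$ and $j$.

**Theorem 4.** Suppose that Assumption 1 holds, fix $0<a\le A$, and let $n^{-A}\le\alpha\le n^{-a}$. Let $\hat\kappa=\hat\kappa_\lambda$ with

$$\lambda=\log(1/\alpha)+C_0\log\log n.$$

Then $\hat\kappa$ has level $\alpha$, and the following hold for every signal, every $\sigma$ and every $0\le j<K$.

(a) $P_f(\hat\kappa\le j)\le(\log n)^C\beta_j(f,\alpha)+n^{-A}$.

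(b) If $P_f(\hat\kappa\le j)\ge n^{-A}$ and $\tilde\kappa$ has level $\alpha$, then some $f'\in\mathcal N(f)$ satisfies $P_{f'}(\hat\kappa\le j)\le(\log n)^CP_{f'}(\tilde\kappa\le j)$.

*Proof.* Apply Theorems 1–3 with $A+1$ in place of $A$, which only shrinks $\mathcal N(f)$. The level follows from Theorem 1. If $E_j(f,\lambda)>(A+\frac12)L$, then (a) follows from Theorem 2.

Otherwise, put $\lambda'=\log(1/\alpha)-C_1\log L$, so that $\lambda'\ge aL/2$ and $\lambda-\lambda'\le C\log L$. If $w\in\mathcal W_\lambda$, then $(\lambda'/\lambda)^{1/2}w$ belongs to $\mathcal W_{\lambda'}$ and is within $CL^{-1/2}\log L$ of $w$. Therefore

$$E_j(f,\lambda')\le E_j(f,\lambda)+C\log L\le(A+1)L.$$

Theorem 3 at $\lambda'$ gives

$$\beta_j(f,\alpha)\ge L^{-C}e^{-E_j(f,\lambda)}, \tag{10}$$

and (a) follows from Theorem 2.

For (b), write $\hat\beta$ and $\tilde\beta$ for the under-fitting probabilities of the two rules, and put $f_0=f$. Apply (a) with $A+2$ in place of $A$. Whenever $\hat\beta(f_l)\ge n^{-A}$, it provides a signal $f_{l+1}$ with $\tilde\beta(f_{l+1})\ge L^{-C}\hat\beta(f_l)$, reached from $f_l$ by slides of total parameter at most $L^{-A-2}$. Stop as soon as $\hat\beta(f_{l+1})\le e\hat\beta(f_l)$. Since $\hat\beta\le1$, this takes at most $AL+1\le L^2$ steps. The last signal lies in $\mathcal N(f)$ and has the required property. $\square$

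**Remark 2.** If $f$ has $k$ change-points, the case $j=k-1$ concerns correct selection. The smaller values of $j$ show that the same rule is also nearly best at certifying some of the changes when others are too weak to find. If $\mathcal N(f)=\{f\}$, the comparison is with the most powerful test against $f$ itself. In that case, provided $E_j(f,\lambda)\le AL$, Theorem 2 and (10) show that the best possible under-fitting probability is $e^{-E_j(f,\lambda)}$ up to powers of $\log n$. For other signals we do not claim that $E_j$ is constant on $\mathcal N(f)$.

**Remark 3.** Theorems 1–3 also cover slowly vanishing errors. Take $\lambda=(C_0+1)\log\log n$. They show that there is a constant $C$ such that $\hat\kappa_\lambda$ is consistent along any sequence $f_n$ with $k\ge1$ change-points for which $\beta_{k-1}(f_n,(\log n)^{-C})\le(\log n)^{-C}$.

## 4 Comparison with Other Selection Methods

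We first show that no rule satisfies Theorem 4(a) with a factor $o(\log n)$. Write $\bar\Phi$ for the standard normal upper tail probability.

**Theorem 5.** Under Assumption 1, let $\alpha=n^{-a}$ with $a>0$ fixed. For every rule $\tilde\kappa$ of level $\alpha$, there is a signal $f$ with one change-point such that

$$P_f(\tilde\kappa=0)\ge c\,\alpha\log n\qquad\text{and}\qquad\beta_0(f,\alpha)\le2\alpha.$$

*Proof.* Let $\sigma=1$. For an integer $b\ge2$, let $e_l$ be $(b^l-x)^p1_{\{x\le b^l\}}$ scaled to unit norm, where $1\le l\le N=\lfloor L/(2\log b)\rfloor$. By Lemma A.1 in the Appendix, we can fix $b$ so that distinct $e_l$ have inner products at most $1/4$. Put $\zeta=\bar\Phi^{-1}(\alpha)$ and $f_l=2\zeta e_l$. Each $f_l$ has one change-point, so $\mathcal N(f_l)=\{f_l\}$.

The projection of $e_l$ on $\Theta_0$ has norm $O(n^{-1/4})$. The one-sided test in the direction of the remaining component therefore gives $\beta_0(f_l,\alpha)\le\bar\Phi\{\zeta-O(\zeta n^{-1/2})\}\le2\alpha$.

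Let $F_l$ be the event that $\langle y,e_l\rangle$ is the strict maximum of the $N$ inner products. These events are disjoint, so some $l$ has $P_0(\tilde\kappa>0,F_l)\le\alpha/N$. Put

$$\zeta'=\bar\Phi^{-1}(\alpha/N)=\zeta+\frac{\log N+o(1)}{\zeta}.$$

By the Neyman–Pearson lemma,

$$P_{f_l}(\tilde\kappa=0)\ge\bar\Phi(2\zeta-\zeta')-P_{f_l}(F_l^c).$$

The first term is $(1+o(1))N\alpha$. The second is at most $N\bar\Phi(\zeta\sqrt{3/2})=o(\alpha)$. $\square$

The criteria (1) can lose much more. The next result covers all four of them examined by Kim and Kim (2016): $d=3,4$ in the unconstrained line model, where $m=1$, and $d=2,3$ in the continuous model, where $m=2$.

Let $i_0=\lfloor n/2\rfloor$. Since $(m+1)\mu>p+1$, there is a nonzero compactly supported function of the form (2) with $m+1$ change-points. After shifting and rescaling, its change-points lie in $(i_0-1,i_0+1)$ and its value at $i_0$ is $\sigma\sqrt{\theta L}$. Call this signal $f_\theta$. It vanishes at the other design points.

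**Theorem 6.** Under Assumption 1 with $K>m$, fix $d\ge2$ and $\theta$ with $d+2<\theta<(m+1)d$. Put $\alpha=n^{-d/2}/\log n$.

(a) At $f=0$, $BIC_d$ over-fits with probability at least $\alpha$.

(b) At $f_\theta$, $BIC_d$ selects the correct number $m+1$ with probability tending to zero.

(c) The level $\alpha$ rule of Theorem 4 selects $m+1$ at $f_\theta$ with probability at least $1-n^{-c}$.

*Proof.* Let $\sigma=1$ and $A=d$.

(a) Add one fixed regressor of the form (2), with change-point $i_0$, to $\Theta_0$. This shows that $n\log(RSS_0/RSS_1)\ge n\log(1+X/Y)$, where $X\sim\chi^2_1$ and $Y\sim\chi^2_{n-p-2}$ are independent. The right side exceeds $dL$ when $X>dL+1$ and $Y\le n$. That event has probability at least $cn^{-d/2}L^{-1/2}$.

(b) We have $RSS_0-RSS_{m+1}\le\sup_v\langle v,y\rangle^2$, where $v$ ranges over the unit vectors of $V_\tau$ with $|\tau|\le m+1$. With probability tending to one, $\Omega$ occurs and the event in Lemma 1(b), with $t=\sqrt L$, fails for both of the sets $\emptyset$ and $\{i_0\}$. Assume this.

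Suppose that all points of $\tau$ are less than $i_0$, or that none is. Then $v$ is a single polynomial on an interval of length at least $n/3$ containing $i_0$, so $\langle v,f_\theta\rangle=o(1)$ by Lemma A.1. The cells cut by $\bar\tau$ have $H_\emptyset\le mL$, because the first and last cost nothing. Hence $\langle v,y\rangle^2\le(2m+o(1))L$.

Otherwise, cut at $\bar\tau\cup\{i_0\}$ and take $Z=\{0,i_0,n\}$. For every cluster $(s,t]$, at most $m$ points of $\tau$ lie in $[s,t+1)$. By Lemma 3, $v$ has norm $O(B^{-1/2})$ on each cluster. On the exposed cells (6) applies. Hence $\langle v,\epsilon\rangle=o(\sqrt L)$ and $\langle v,y\rangle^2\le(\theta+o(1))L$.

It follows that

$$n\log\frac{RSS_0}{RSS_{m+1}}\le\frac{RSS_0-RSS_{m+1}}{\hat\sigma^2}\le\{\max(\theta,2m)+o(1)\}L<(m+1)dL.$$

Thus $BIC_d(0)<BIC_d(m+1)$.

(c) Let $g\in V_\tau$ with $|\tau|\le m$. Cut at $\bar\tau$ and take $Z=\{0,n\}$. The cell containing $i_0$ either lies in a cluster or, by Lemma 2(b), has length at least $nL^{-C}$. Lemma 3 in the first case and Lemma A.1 in the second give $|g(i_0)|\le\|g\|/L$. In particular, $f_\theta$ cannot be represented with $m$ change-points.

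Now consider (5). If $\|g\|>L$, then $|z-w|\ge L/2$. If $\|g\|\le L$, the cell containing $i_0$ has $z_i\ge\sqrt{\theta L}-1$ and $w_i\le\sqrt{2\lambda+2L}$. Therefore

$$E_m(f_\theta,\lambda)\ge\tfrac12\big(\sqrt\theta-\sqrt{d+2}-o(1)\big)^2L,$$

and Theorems 1 and 2 complete the proof. $\square$

## 5 Discussion

We have answered the question of uniform optimality raised by Kim and Kim (2016) for an equally spaced design, normal errors and a bounded number of change-points. In the polynomial range of error probabilities, exact uniform optimality is impossible (Theorem 5), but one rule is locally optimal everywhere up to a power of $\log n$ (Theorem 4). That rule does not estimate effect sizes or weight several criteria. It charges for the position of a departure from the fit, whereas (1) charges for the number of parameters needed to describe it.

The results are asymptotic, and we have not studied the rule by simulation. The constant $C_0$ is far too large for short series, where $\lambda$ would need numerical calibration. The exact power of $\log n$ in Theorem 4 remains open.

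Theorems 1–4 and their proofs are unchanged if all change-points are restricted to the design points. Direct evaluation of (4) then takes polynomial time for fixed $K$, although the degree is high. Faster algorithms, irregular designs, non-normal errors and growing $K$ are not treated here.

## Appendix: Proofs of Lemmas

**Lemma A.1.** For a polynomial $q$ and an interval $I$, we have $|q(x)|\le C|I|^{-1/2}\|q\|_I$ at the design points of $I$. If $|I|>p$, this holds for all real $x$ within distance $3|I|$ of $I$. If $e$ and $e'$ are unit vectors in the ranges of $\Pi_I$ and $\Pi_{I'}$, then $|\langle e,e'\rangle|\le C(|I|/|I'|)^{1/2}$.

*Proof.* Put $N=|I|$. The first claim is trivial for $N\le p$. For $N>p$, rescale the design points of $I$ to $1/N,\dots,1$. The Gram matrices of $1,x,\dots,x^p$ under the uniform distribution on these points are positive definite and converge to the Hilbert matrix. Their least eigenvalues are thus bounded away from zero. This bounds the coefficients of the rescaled polynomial by $CN^{-1/2}\|q\|_I$ and proves the first two claims. The last follows from $|\langle e,e'\rangle|\le\|e\|_1\|e'\|_\infty$. $\square$

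**Proof of Lemma 1.** (a) Let $\Omega$ be the event that $\max_I\|\Pi_I\epsilon\|^2\le CL$ and $|\|\epsilon\|^2-n|\le C\sqrt{nL}$. Chi-square tail bounds give $P(\Omega^c)\le n^{-A-1}$ for large $C$. For $g\in\Theta_K$, the function $f-g$ is a polynomial on each of at most $M$ cells. So on $\Omega$,

$$\|\epsilon\|^2-CML\le RSS_K/\sigma^2\le\|\epsilon\|^2,$$

which gives the bound on $\hat\sigma$.

(b) If $2^s\le|I|<2^{s+1}$, let $I^\flat$ be the largest subinterval of $I$ whose endpoints are multiples of $\lceil2^sL^{-2}\rceil$. Each of the two removed pieces has at most $|I|L^{-2}$ points. By Lemma A.1, a unit vector in the range of $\Pi_I$ has norm at most $C/L$ on these pieces. So on $\Omega$ we have $\|\Pi_I\epsilon\|\le\|\Pi_{I^\flat}\epsilon\|+CL^{-1/2}$, and hence

$$\|\Pi_I\epsilon\|^2\le\|\Pi_{I^\flat}\epsilon\|^2+C.$$

Encode a family by the list of pairs $(s_l,I_l^\flat)$, in the order used in (3). Let $D_l^\flat$ be the corresponding distances for the rounded intervals, and put $H^\flat=\sum_l\log(1+2^{-s_l}D_l^\flat)$. Earlier intervals are no longer than $I_l$, so $D_l^\flat\le D_l+|I_l|$. It follows that $H^\flat\le H_\tau(\mathcal I)+M\log3$.

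Fix the earlier pairs, the scale $s_l$ and an integer $k\ge0$. The condition $k\le2^{-s_l}D_l^\flat<k+1$ confines $I_l^\flat$ to a bounded number of windows of length $C2^{s_l}$, and so leaves at most $CL^4$ choices. Summing $(1+k)^{-1}$ over $k\le n$ and over the $O(L)$ scales gives at most $CL^6$ for each entry of the list. Thus

$$\sum_{\text{lists}}e^{-H^\flat}\le CL^{6M}.$$

For each list, $\sum_l\|\Pi_{I_l^\flat}\epsilon\|^2$ is chi-square with at most $M(p+1)$ degrees of freedom. It exceeds $2(t+H^\flat)-C$ with probability at most $CL^{M(p+1)/2}e^{-t-H^\flat}$. The probability in (b) is therefore at most

$$CL^{M(p+13)/2}e^{-t}+n^{-A-1}\le L^{C_0-1}e^{-t}.\qquad\square$$

**Proof of Lemma 2.** (a) If neither of the clusters $G$ and $G'$ contained the other, each would contain a neighbor of the other. Then $|G|\ge B|G'|\ge B^2|G|$, which is impossible.

(b) Put $G_0=J$. While $|G_i|<D$, the closure of $G_i$ misses $Z$, and we form $G_{i+1}$ by adding its shorter neighbor. The process stops in fewer than $M$ steps, at a length of at least $D$. Since $D>(1+B)^M|J|$, some step multiplies the length by at least $1+B$. Let $G_i$ be the set at the start of the last such step. Then $G_i$ is a cluster, $|G_i|<D$, and

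$$D\le(1+B)^M|G_{i+1}|\le2(1+B)^MR_{G_i}.\qquad\square$$

**Proof of Lemma 3.** Apply Lemma A.1 to the $R_G$ points of each neighbor nearest to $G$. This bounds $q_\pm$ on $U$ by $Q=C\|h\|R_G^{-1/2}$.

Rescale $U$ to $(0,1)$. Take the B-splines of degree $p$ with knots of multiplicity $\mu$ at $\xi$ and of multiplicity $p+1$ at $0$ and $1$. We use the following standard facts (de Boor (2001), Chapter IX). These $p+1+\mu|\xi|$ functions form a basis of $V_\xi$ on $U$, are nonnegative, and sum to one. The polynomial on the first knot interval determines, and is determined by, the first $p+1$ coefficients. The same holds for the last knot interval and the last $p+1$ coefficients. By Marsden's identity, the B-spline coefficients of $x^l$ are averages of products of $l$ knots, so they lie in $[0,1]$.

It follows that the first and last $p+1$ coefficients of a bridge are bounded by $CQ$. If $|\xi|\le m$, these are all of its coefficients, so it is flat. If $|\xi|>m$, the two groups of coefficients are disjoint. Prescribing them from $q_-$ and $q_+$ and setting the others to zero gives a flat bridge. $\square$

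**Proof of Lemma 4.** Put $h=f-g$ and $\eta=LB^{-1/2}=L^{-A-2}$. Form clusters with $Z=\bar\tau$; there are fewer than $M^2$ of them. The change-points of a cluster $G=(s,t]$ are the points of $\tau^0$ in $[s,t+1)$, and no point of $\tau$ lies there. Call $G$ *mobile* if it has more than $m$ change-points. By Lemma 3, $\|h\|_G\le C\eta$ when $G$ is not mobile.

Let $\Lambda$ consist of the $i$ such that $z_i>0$ and every cluster containing $J_i$ is mobile. For the mobile clusters, let $u_G$ be independent and uniform on $\{0,\dots,\lfloor R_G/B\rfloor\}$. Put $u_G=0$ for the other clusters, and define

$$s_i(u)=\sum_{G\supset J_i}u_G,\qquad e_{u,i}=T_{s_i(u)}(h1_{J_i})/z_i\quad(i\in\Lambda).$$

Every cluster containing $J_i$ has $R_G\le\operatorname{dist}(J_i,n)$, so the shifted cells remain in $(0,n]$.

*Construction of $f_u$.* Move the mobile clusters one at a time, in order of increasing length. Suppose that it is the turn of $G=(s,t]$ and that the current signal is $f^*=g+h^*$. Put $t'=s+3|G|$ and $R=R_G/2$.

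By Lemma 2(a), a cluster $G'$ that has already moved is of one of two kinds. It may lie strictly inside $G$, in which case $R_{G'}\le|G|$. Or it may lie beyond a neighbor of $G$, in which case $R_{G'}\le\operatorname{dist}(G',G)$. Both $|G'|$ and $u_{G'}$ are at most $R_{G'}/B$. Hence the cells of $G$ and the current set $\xi$ of its change-points lie in $[s,t')$, the neighbors of $G$ have not been shifted, and moves of the second kind have not affected the window $[s-R,t'+R]$.

On this window $g$ is a polynomial, and $h^*$ agrees with a bridge on $\xi$ between the original polynomials $q_\pm$ of $h$. Let $h_0$ and $h_1$ be flat bridges on $\xi$ and $\xi+u_G$. Let $b_0$ equal $h^*-h_0$ on the window and zero elsewhere. Then $b_0\in V_\xi$, and it vanishes outside $(s,t')$. Define the next signal by

$$f^{**}=f^*+(h_1-h_0)+(T_{u_G}b_0-b_0). \tag{11}$$

It equals $g+h_1+T_{u_G}b_0$ on the window and $f^*$ outside $[s,t'+u_G]$. So its change-points are those of $f^*$, with $\xi$ replaced by $\xi+u_G$.

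Since $t'-s+u_G\le4R_G/B$, flatness shows that

$$\|h_1-h_0\|,\qquad\|h_0\|_{(s,t']},\qquad\|q_\pm\|_{(s,t']}$$

are all at most $C\eta$. Thus $b_0$ is within $C\eta$ of $(f^*-g-q_-)1_{(s,t']}$, and (11) is a $C\eta$-slide. The final signal $f_u$ lies in $\mathcal N(f)$, because $CM^2\eta\le L^{-A}$.

(a) Let $v^*$ be the sum over all cells of $h1_{J_i}$, each shifted by the moves made so far. On $(s,t']$, the vector $v^*$ consists of the shifted cells of $G$ and a piece of the right neighbor of norm at most $C\eta$. So $b_0$ is within $\|h^*-v^*\|+C\eta$ of the part of $v^*$ that is about to move. By (11), each step replaces the error $\|h^*-v^*\|$ by at most three times itself plus $C\eta$. The final error is therefore at most $C\eta$. Dropping the cells outside $\Lambda$ adds at most $C\eta$, and (a) follows.

(b) If the lengths of $J_i$ and $J_l$ differ by a factor of at least $B$, use Lemma A.1. Otherwise, let $D$ be the distance between them. A cluster containing exactly one of the two cannot have the other as a neighbor, so it has a neighbor lying between them, and $R_G\le D$. Hence $|s_i-s_l|\le M^2D/B\le D$, and the shifted cells are disjoint.

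(c) Fix $u$. If $i\in S(u,u')$, then by Lemma A.1 the interval $J_i+s_i(u')$ meets some $J_l+s_l(u)$ with $|J_l|\le B|J_i|$. This confines $s_i(u')$ to a set $X_i$ of at most $M(1+B)|J_i|$ integers.

List the cells of $S$ in the order used in (3), with distances $D_i$. We claim that, given the shifts under $u'$ of the earlier cells,

$$P\{s_i(u')\in X_i\}\le L^C(1+D_i/|J_i|)^{-1}. \tag{12}$$

This is trivial if $D_i\le(1+B)^M|J_i|$. Otherwise, Lemma 2(b) gives a cluster $G\supset J_i$ with $|G|<D_i$ and $R_G\ge L^{-C}D_i$. It is mobile because $i\in\Lambda$, and it contains no earlier cell of $S$ because $|G|<D_i$. Condition on all coordinates of $u'$ except $u'_G$. This fixes the earlier shifts, while $s_i(u')$ takes each value with probability at most $B/R_G$. This proves (12), and multiplying over $i\in S$ gives (c). $\square$
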